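# How Many Expert Labels Does a Weak Teacher Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urner, Ben-David and Shamir showed that a weak teacher, whose labels are local averages of the true ones, reduces the number of expert labels needed for agnostic learning to a fraction $\kappa$ of the passive sample size. Here $\kappa$ is the mass on which the teacher is uncertain, and the distribution is assumed to be nice and locally conservative. We determine the optimal number of expert labels under these assumptions, for both proper and improper learners, with no logarithmic gap. Our proper learner calls a passive learner once and replaces $\kappa$ by an explicit factor that is $O(\kappa^2+\kappa\epsilon)$ and can be small even when $\kappa=1$. We also prove that in Euclidean space every distribution is locally conservative, so this assumption can be dropped there.

## 1 Introduction

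Suppose that a clinic wants to train a diagnostic classifier. Trainees can label any number of scans, but the specialist has time for only a few. Trainees judge a scan by the cases that resemble it, so they are reliable except where similar scans have different diagnoses. The natural plan is to send the specialist those scans on which the trainees hesitate.

Urner, Ben-David and Shamir [1] analyzed this plan. Let $\psi(\lambda)$ bound the mass of points in whose neighborhood both labels have frequency at least $\lambda$. Let $\varphi(\lambda)$ bound the mass of points whose own label has neighborhood frequency below $\lambda$. Their main result [1, Theorem 2] takes a threshold $\eta$ and slack parameters $\xi,\gamma$ with $\varphi(\eta+\xi)+\gamma\le\epsilon/4$. It reaches excess error $\epsilon$ with
$$(\kappa+\gamma)\,m_B(\epsilon/2,\delta/2),\qquad \kappa=\psi(\eta-\xi),$$
expert labels, where $m_B$ is the sample size of a passive learner $B$. For VC-dimension $d$ and $\ell=\ln(2/\delta)$, the best $m_B$ has order $(d+\ell)/\epsilon^2$.

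This leaves several questions. As $\epsilon$ decreases, $\eta$ must decrease and $\kappa$ may approach 1. Must the saving then disappear? Is an assumption on $\varphi$ needed at all? What is the largest saving that any learner can achieve?

### 1.1 Outline of our results

Our answers are expressed through the function
$$G(t)=\min\{t,\ \varphi(\psi^{-1}(t))\},\qquad 0<t\le1 .$$
Its second argument bounds the weak teacher's mistakes outside its most uncertain $t$-fraction of the data. With $\sup\emptyset=0$, put
$$V(\epsilon)=\int_{\{t:\,G(t)>\epsilon\}}\sqrt{\frac{G(t)}{t}}\,dt,\qquad W(\epsilon)^2=\sup_{t:\,G(t)>\epsilon}\big(G(t)^2+\epsilon t\big).\tag{1}$$

1. In $\mathbb R^n$ one may always take $\varphi(\lambda)=O_n(\lambda)$, whatever the distribution and the similarity (Theorem 1).
2. Under the hypotheses of [1], a proper learner that knows neither $\psi$ nor $\varphi$ needs only $O\big((d+\ell)\min\{\kappa,V\}^2/\epsilon^2+\kappa\ell/\epsilon\big)$ expert labels (Theorem 2). The labels need not be deterministic.
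3. For continuous $\psi$ and $\varphi$, suitably normalized, the optimal number of expert labels is $(d+\ell)V(\epsilon)^2/\epsilon^2$ for proper learners and $(d+\ell)W(\epsilon)^2/\epsilon^2$ for improper ones, up to universal constant factors in the count and in $\epsilon$ (Theorem 3).

Sections 2–4 set up the model, Section 5 gives the proper learner, and Section 6 contains the analysis.

### 1.2 Previous work

We know of no earlier improvement of [1, Theorem 2] within its model, and of no lower bound for it. Later theory mostly describes the weak teacher in other ways. Zhang and Chaudhuri [2] assume a class of predictors for the region where the two teachers differ. Chen et al. [3] use a doubly robust loss and a phase that evaluates the weak teacher. Both analyses involve the disagreement coefficient.

Our proper learner uses these two ideas of [3]. The estimator goes back to Robins et al. [4] and the square-root allocation of queries to Neyman [5]. Both also underlie active statistical inference [6, 7]. What we add is a finite-sample bound over VC classes in terms of $\psi$ and $\varphi$, and a proof that no proper learner does better.

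The closest result for improper learning is due to Hanneke [8]. When the best hypothesis has error $\beta$, his active learner uses $O((d+\ell)\beta^2/\epsilon^2)$ labels, plus a term that in the worst case is $d/\epsilon$ times logarithmic factors. Running it on the uncertain region, with the weak predictor added to the class, would give our improper upper bound up to such factors. We remove them, with a proof that does not use his theorem. We do borrow his idea of isolating a small region that is rich in errors. Our weight update resembles those of Winnow [9] and of sleeping experts [10].

Theorem 1 adapts the usual covering argument for differentiation of measures [11]. The lower bounds use standard change-of-measure arguments [12]. Their main ingredient is a family of labelings that all induce the same weak teacher.

## 2 Preliminaries

Let $(\mathcal X,\Delta)$ be a totally bounded metric space and $P$ a distribution of $(X,Y)\in\mathcal X\times\{0,1\}$ with marginal $D$. Let $H$ be a class of VC-dimension at most $d$, where $d\ge1$. Write $\mathrm{Err}_P(h)=\Pr[h(X)\ne Y]$ and $\mathrm{opt}_H(P)=\inf_{h\in H}\mathrm{Err}_P(h)$. An *agnostic learner* $B$, given $m_B(\epsilon,\delta)$ examples from any $P$, returns with probability $1-\delta$ some $h\in H$ of error at most $\mathrm{opt}_H(P)+\epsilon$.

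Throughout, $\epsilon,\delta\in(0,1)$ and $\ell=\ln(2/\delta)$. Constants are universal unless stated otherwise, and we make the usual measurability assumptions.

### 2.1 Similarity notions

As in [1], a *similarity* is a function $s(x,z)=f(\Delta(x,z))$, where $f:[0,\infty)\to[0,1]$ is continuous and non-increasing with $f(0)=1$. On the support of $D$, the *smoothed labeling function* and the *uncertainty* are
$$\pi(x)=\frac{\mathbb E[s(x,X)Y]}{\mathbb E[s(x,X)]},\qquad u(x)=\min\{\pi(x),1-\pi(x)\}.$$

### 2.2 Standard tools

Let $\mathcal F$ be a family of sets of VC-dimension at most $d$.

**Fact 1** ([13]). *For $p,\tau\in(0,1/2]$, an i.i.d. sample of size $O((d\ln(1/p)+\ell)/(p\tau^2))$ estimates, with probability $1-\delta$, every $\Pr(F)$, $F\in\mathcal F$, to within $\tau\max\{p,\Pr(F)\}$. In particular, $O((d+\ell)/\tau^2)$ points give additive error $\tau$.*

**Fact 2** ([14], and chaining [15]). *Under any probability measure, $\mathcal F$ contains a $\tau$-cover of log-size $O(d\ln(2/\tau))$. Consequently, for any points $x_j$, reals $c_j$ and independent uniform signs $\sigma_j$,*
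$$\mathbb E\sup_{F\in\mathcal F}\Big|\sum_j\sigma_jc_j\mathbf 1[x_j\in F]\Big|\le C_0\Big(d\sum_jc_j^2\Big)^{1/2}.$$

**Fact 3.** *Let $Z_j\in\{0,1\}$ have mean $p_j$ given the past, and let $a>0$. Each of the following holds, simultaneously for all $n$, with probability at least $1-e^{-a}$:*
$$\sum_{j\le n}Z_j\ge\tfrac12\sum_{j\le n}p_j-a,\qquad \sum_{j\le n}Z_j\le2\sum_{j\le n}p_j+a .$$

This is Ville's inequality for the supermartingales $\exp(\theta\sum Z_j-(e^\theta-1)\sum p_j)$ with $\theta=\pm1$.

**Fact 4** (Besicovitch; [11, Theorem 2.7]). *For each $n$ there is $b_n\ge1$ with the following property. If each point of a bounded set $A\subset\mathbb R^n$ is the center of a closed ball, and the radii are positive and bounded, then countably many of these balls cover $A$, with no point lying in more than $b_n$ of them.*

## 3 The model of weak teachers

We use the model analyzed in [1]. The *weak teacher* labels $x$ by 1 with probability $\pi(x)$, independently each time, and $\pi$ is $L$-Lipschitz for a known $L$. The learner does not know $s$. It receives weakly labeled and unlabeled samples from $D$, whose finite sizes do not depend on $P$ or $s$. It may call the *strong teacher* for the true label of any sample point. A learner is *proper* if its output lies in $H$, as it does in [1].

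## 4 Mildness properties of distributions

**Definition 1** ([1]). Let $\psi:[0,1/2]\to[0,1]$ be non-increasing and $\varphi:[0,1]\to[0,1]$ non-decreasing. The distribution $P$ is *$\psi$-nice* if $\Pr[u(X)\ge\lambda]\le\psi(\lambda)$ for all $\lambda$. It is *$\varphi$-locally conservative* if $\Pr[|\pi(X)-Y|>1-\lambda]\le\varphi(\lambda)$ for all $\lambda$. If both hold, we call it *$(\psi,\varphi)$-mild*.

For deterministic labels, which the analysis in [1] assumes, these are exactly the conditions used there. In Euclidean space the second one holds automatically.

**Theorem 1.** *If $\mathcal X$ is a bounded subset of $\mathbb R^n$, then every distribution is $\varphi$-locally conservative with respect to every similarity, for $\varphi(\lambda)=\min\{1,2b_n\lambda\}$.*

*Proof.* Let $\nu(\cdot)=\Pr[X\in\cdot\,,Y=1]$ and $A=\{x:\pi(x)<\lambda\}$. For $x\in A$ and $v\in(0,1)$, the set $B_{x,v}=\{z:s(x,z)\ge v\}$ is the intersection of $\mathcal X$ with a closed ball around $x$ of radius in $(0,1+\operatorname{diam}\mathcal X]$. The inequality $\pi(x)<\lambda$ says that
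$$\int_0^1\big(\nu(B_{x,v})-\lambda D(B_{x,v})\big)\,dv<0 .$$
So some ball $B_x$ around $x$ has $\nu(B_x)<\lambda D(B_x)$. Summing over the cover given by Fact 4 yields $\nu(A)\le b_n\lambda$. By symmetry, $\Pr[Y=0,\ \pi(X)>1-\lambda]\le b_n\lambda$. □

**The profile of a pair.** Set $\psi=1$ below 0, $\psi=0$ above $1/2$, and $\varphi=1$ above 1. Let $\psi^{-1}(t)=\inf\{\lambda\ge0:\psi(\lambda)\le t\}\in[0,1/2]$. Then $\psi(\lambda)\le t$ for every $\lambda>\psi^{-1}(t)$, so a $\psi$-nice distribution satisfies
$$\Pr[u(X)>\psi^{-1}(t)]\le t.\tag{2}$$
For $\xi\ge0$ let
$$g_\xi(t)=\varphi(\psi^{-1}(t)+2\xi),\qquad G_\xi(t)=\min\{t,g_\xi(t)\},$$
and define $V_\xi$ from $G_\xi$ as in (1). The function $g_\xi$ is non-increasing. We omit the subscript when $\xi=0$.

**Definition 2.** The pair $(\psi,\varphi)$ is *regular* if both functions are continuous on their original domains, $\psi(0)=1$, $\varphi(0)=0$, and $\psi(\lambda)\le\varphi(1-\lambda)$ on $[0,1/2]$.

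The last condition is a normalization. Since $u(X)\le|\pi(X)-Y|$, for continuous $\varphi$ with $\varphi(1)=1$ we can replace $\psi(\lambda)$ by $\min\{\psi(\lambda),\varphi(1-\lambda)\}$ without changing which distributions are mild. Theorem 2 does not require regularity.

**Definition 3.** Given $\psi,\varphi,d,\epsilon,\delta$, let $q_{\rm imp}$ be the least $q$ such that, for every $\mathcal X$, $L$ and $H$, some learner making at most $q$ strong calls has error at most $\mathrm{opt}_H(P)+\epsilon$ with probability $1-\delta$, for every similarity and every mild $P$ with $L$-Lipschitz $\pi$. Define $q_{\rm prop}$ in the same way for proper learners.

## 5 Our learning algorithm

The algorithm of [1] replaces every uncertain weak label by a strong one. Ours keeps the weak labels and uses the strong teacher to estimate a correction to them.

Its inputs are $\epsilon,\delta,d$, an agnostic learner $B$, a threshold $\eta\ge0$ and a resolution $\xi>0$. Let $\alpha$ be the power of 2 in $(\epsilon/200,\epsilon/100]$, and let $t_k=2^{-k}$ range over the powers of 2 in $[\alpha,1/2]$. Put $\ell'=\ln(12/\delta)$ and $\Gamma=72(C_0^2d+\ell')$.

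1. Partition $\mathcal X$ into $N_0$ cells of diameter at most $\xi/(2L)$. Draw a weakly labeled sample $S$ with $|S|\ge64N_0/(\xi^2\alpha\delta)$. Let $\hat\pi$ be the average weak label in each cell, or $1/2$ in an empty cell. Put $\hat y=\mathbf 1[\hat\pi\ge1/2]$ and $\hat u=\min\{\hat\pi,1-\hat\pi\}$.
2. Draw an unlabeled sample $T=(x_1,\dots,x_m)$, with hidden labels $y_i$, and sort it by decreasing $\hat u$. Here $m=O((d+\ell)/\epsilon^2)$ is large enough and $\alpha m$ is an integer. Call position $i$ a *mistake* if $y_i\neq\hat y(x_i)$. Let
$$U=\{i>\alpha m:\hat u(x_i)\ge\eta\},\qquad U_k=U\cap(t_km,\,2t_km].$$
If $|U|\le\alpha m$, go to Step 5.
3. Query each position of $U$ independently with probability $\ell'/(\alpha m)$. Let $\hat E_k$ be $\alpha/\ell'$ times the number of mistakes found beyond position $t_km$. Call $k$ *active* if $\hat E_k>4\alpha$. Put
$$\hat G_k=\min\{t_k,\hat E_k\},\qquad \hat V=\sum_{k\text{ active}}\sqrt{t_k\hat G_k}.$$
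4. For each active $k$, query $n_k=\big\lceil\Gamma\hat V\sqrt{t_k\hat G_k}/\alpha^2\big\rceil$ independent uniform positions of $U_k$. Put $w_k=|U_k|/(mn_k)$.
5. Give weight $1/m$ to each example $(x_i,\hat y(x_i))$. For each draw from $U_k$ in Step 4 that is a mistake, add $(x_i,y_i)$ with weight $2w_k$. Run $B$ on $m_B(\epsilon/20,\delta/4)$ examples drawn in proportion to these weights, and return its output.

## 6 Analysis

In 6.1 we show that the ranking by $\hat u$ inherits the mildness of $P$, and in 6.2 we bound the error and cost of the algorithm. Improper learning is treated in 6.3 and the lower bounds in 6.4. These results are combined in 6.5.

### 6.1 Estimation of the uncertainty

**Lemma 1.** *With probability $1-\delta/8$, the set $\{x:|\hat\pi(x)-\pi(x)|\ge\xi\}$ has mass at most $\alpha/4$. Outside this set, for every $\lambda$ and every label $y$,*
$$\hat u\ge\lambda\ \Rightarrow\ u>\lambda-\xi,\qquad\quad \hat u\le\lambda,\ \hat y\ne y\ \Rightarrow\ |\pi-y|>1-\lambda-\xi.\tag{3}$$

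*Proof.* On a cell of mass $p>0$, the function $\pi$ is within $\xi/2$ of its mean $\bar\pi$. Given that the cell receives $j\ge0$ sample points, $\mathbb E(\hat\pi-\bar\pi)^2\le1/(2(j+1))$. Since $j$ is binomial, $\mathbb E[1/(j+1)]\le1/(|S|p)$. Hence $\Pr[|\hat\pi-\bar\pi|\ge\xi/2]\le2/(|S|p\xi^2)$. The exceptional set therefore has expected mass at most $2N_0/(|S|\xi^2)$, and Markov's inequality applies. For (3), note that $|\hat u-u|\le|\hat\pi-\pi|$, and that $\hat y\ne y$ implies $|\hat\pi-y|=1-\hat u$. □

Let $mE_k$ be the number of mistakes in $U$ beyond position $t_km$, and let $\kappa=\psi(\eta-\xi)$.

**Lemma 2.** *Let $P$ be mild, and suppose that $\eta=0$ or $\varphi(\eta+\xi)\le\epsilon/4$. With probability $1-\delta/4$:*

*(a) $|\mathrm{Err}_T(h)-\mathrm{Err}_P(h)|\le\alpha$ for all $h\in H$;*

*(b) $|U|\le\kappa m$, and at most $(\epsilon/4+2\alpha)m$ mistakes lie outside $U$;*

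*(c) $E_k\le g_\xi(t_k/2)+\alpha/2$ for all $k$.*

*Proof.* Fix $S$ as in Lemma 1. By Fact 1, with probability $1-\delta/8$, (a) holds and $T$ estimates to within $\alpha/4$ the probability of every threshold event for $\hat u$ and of its intersection with $\{\hat y\ne Y\}$.

By (3), the positions with $\hat u\ge\eta$ form an initial segment of length at most $(\kappa+\alpha/2)m$, and at most $(\epsilon/4+\alpha/2)m$ mistakes have $\hat u<\eta$. Removing the first $\alpha m$ positions gives (b).

For (c), let $\lambda=\psi^{-1}(t_k/2)$. By (2) and (3), the fraction of $T$ with $\hat u>\lambda+\xi$ is at most $t_k/2+\alpha/2\le t_k$. So all positions beyond $t_km$ have $\hat u\le\lambda+\xi$. By (3), at most $(\varphi(\lambda+2\xi)+\alpha/2)m$ of them are mistakes. □

### 6.2 Sample complexity analysis

In the next two lemmas we fix $S$, $T$ and the hidden labels as in Lemma 2, and assume $|U|>\alpha m$.

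**Lemma 3.** *With probability $1-\delta/4$:*

*(a) Step 3 makes at most $3\kappa\ell'/\alpha$ calls;*

*(b) the inactive blocks $U_k$ contain at most $10\alpha m$ mistakes in total, and each active block contains at most $3\hat G_km$;*

*(c) $\hat V\le\min\{4\kappa,\ 6V_\xi(\epsilon/800)\}$.*

*Proof.* By Fact 3, the number of calls is at most $2|U|\ell'/(\alpha m)+\ell'$, which gives (a). Applying both parts of Fact 3 to the mistakes of $U$, listed from last to first, gives
$$E_k/2-\alpha\le\hat E_k\le2E_k+\alpha\quad\text{for all }k.$$
Each of these three applications fails with probability at most $\delta/12$.

Since $\hat E_k$ is non-decreasing in $k$, the inactive indices form an initial segment, and the last of them has $E_k\le10\alpha$. For active $k$ we have $E_k\le3\hat E_k$, and $U_k$ has at most $\min\{t_k,E_k\}m$ mistakes. This proves (b).

Let $k$ be active. The interval $U$ extends beyond $t_km$, so $U_k\neq\emptyset$ and $t_k<\alpha+|U|/m\le2\kappa$. Thus $\hat V\le\sum_{k\text{ active}}t_k\le4\kappa$. Moreover $E_k>3\alpha/2$, so Lemma 2(c) gives $g_\xi(t_k/2)>\alpha$ and $\hat E_k\le4g_\xi(t_k/2)$. On $(t_k/4,t_k/2]$ we therefore have $G_\xi>\alpha/4>\epsilon/800$ and $G_\xi\ge\hat G_k/4$. This interval contributes at least $\sqrt{t_k\hat G_k}/(4\sqrt2)$ to $V_\xi(\epsilon/800)$. The intervals are disjoint, which proves (c). □

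Let $z_i$ indicate that $i$ is a mistake, and define
$$Z(h)=\frac1m\sum_{k\text{ active}}\ \sum_{i\in U_k}z_i\mathbf 1[h(x_i)\ne y_i],\qquad \hat Z(h)=\sum_{k\text{ active}}w_k\sum_{i\text{ drawn from }U_k}z_i\mathbf 1[h(x_i)\ne y_i].$$
Then $\hat Z(h)$ is an unbiased estimate of $Z(h)$.

**Lemma 4.** *On the event of Lemma 3, Step 4 makes at most $2\Gamma\hat V^2/\alpha^2$ calls, and $\sup_{h\in H}|\hat Z(h)-Z(h)|\le\alpha$ with probability $1-\delta/4$.*

*Proof.* We may assume that some $k$ is active. For such $k$ we have $\hat V\ge\sqrt{t_k\hat G_k}$ and $t_k\ge\hat G_k\ge\alpha$. So rounding up at most doubles $n_k$, which gives the count. The same inequalities give $w_k\le t_k/n_k\le\alpha/\Gamma$.

Let $R$ be the sum of $w_k^2z_i$ over all draws. By Lemma 3(b),
$$\mathbb ER\le\sum_{k\text{ active}}3t_k\hat G_k/n_k\le3\alpha^2/\Gamma .$$
Symmetrize $\hat Z-Z$ with random signs. Given the draws, the symmetrized supremum has mean at most $C_0\sqrt{dR}$ by Fact 2. Changing one sign changes it by at most $2w_kz_i$. The bounded differences inequality therefore gives, for $\theta>0$,
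$$\mathbb Ee^{\theta\sup_h|\hat Z-Z|}\le\mathbb Ee^{2\theta C_0\sqrt{dR}+2\theta^2R}\le e^{C_0^2d}\,\mathbb Ee^{3\theta^2R}.$$
Take $\theta=\Gamma/(36\alpha)$. The summands of $3\theta^2R$ are independent and lie in $[0,1]$, where $e^x\le1+2x$. Hence $\mathbb Ee^{3\theta^2R}\le e^{6\theta^2\mathbb ER}\le e^{\Gamma/72}$. By Markov's inequality, the failure probability is at most $\exp(C_0^2d+\Gamma/72-\Gamma/36)=e^{-\ell'}$. □

These lemmas give the following strengthening of [1, Theorem 2].

**Theorem 2.** *Let $P$ be $(\psi,\varphi)$-mild, suppose that $\eta=0$ or $\varphi(\eta+\xi)\le\epsilon/4$, and let $\kappa=\psi(\eta-\xi)$. With probability $1-\delta$, the algorithm returns $\hat h\in H$ with $\mathrm{Err}_P(\hat h)\le\mathrm{opt}_H(P)+\epsilon$, and the number of strong calls is*
$$O\left(\frac{d+\ell}{\epsilon^2}\,\min\{\kappa,\ V_\xi(\epsilon/800)\}^2+\frac{\kappa\,\ell}{\epsilon}\right).$$
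*On the same event, it makes no strong calls if $\kappa\le\epsilon/200$.*

*Proof.* The counts follow from Lemmas 2–4. If Steps 3 and 4 are skipped, regard all blocks as inactive. In either case, at most $(\epsilon/4+12\alpha)m$ mistakes lie outside the active blocks.

Let $\Lambda(h)$ be the weight of the examples of Step 5 that $h$ misclassifies. Summing the identity
$$\mathbf 1[h(x_i)\ne y_i]=\mathbf 1[h(x_i)\ne\hat y(x_i)]+z_i\big(2\cdot\mathbf 1[h(x_i)\ne y_i]-1\big)$$
over $T$ gives
$$\mathrm{Err}_T(h)=\Lambda(h)+2\big(Z(h)-\hat Z(h)\big)+2Z'(h)-\frac1m\sum_iz_i,$$
where $Z'(h)\in[0,\epsilon/4+12\alpha]$ is the contribution of the mistakes outside the active blocks.

The total weight is at most 3. So with probability $1-\delta/4$, the learner $B$ achieves $\Lambda(\hat h)\le\min_H\Lambda+3\epsilon/20$. For every $h\in H$, Lemmas 2(a) and 4 now give
$$\mathrm{Err}_P(\hat h)-\mathrm{Err}_P(h)\le2\alpha+\frac{3\epsilon}{20}+4\alpha+\frac\epsilon2+24\alpha<\epsilon.\qquad\square$$

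Together with Theorem 1, this removes the need for a conservativeness assumption in Euclidean space.

**Corollary 1.** *If $\mathcal X\subset\mathbb R^n$ and $\eta=2\xi=\epsilon/(12b_n)$, the algorithm succeeds for every $P$ with $L$-Lipschitz $\pi$. It obeys the bound of Theorem 2 for every pair $(\psi,\varphi)$ for which $P$ is mild.*

### 6.3 Improper learners

An improper learner may output $\hat y$ with its values flipped on any set. This leads to the following problem. We know a measure $\mu$ on a finite set $\Omega$ and a family $\mathcal F$ of subsets with VC-dimension at most $d$. We can query membership in an unknown set $M$ of mistakes, and we know that $\mu(M)\le\beta$. Flipping $A$ reduces the error by
$$\mathrm{gain}_\mu(A)=2\mu(A\cap M)-\mu(A).$$
An *atom* is a class of points that lie in the same members of $\mathcal F$. We first show that, when mistakes are sparse, half of the measure can be discarded cheaply.

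**Lemma 5.** *There is a constant $C_1$ with the following property. Let $r=\mu(\Omega)$, $\epsilon\le\beta$ and $K=r/\beta$, and suppose $K\ge\max\{C_1,(r/\epsilon)^{1/10}\}$. With $O((d+\ell)r/\epsilon)$ queries one can find a measure $\mu'\le\mu$, with density constant on atoms and $\mu'(\Omega)\le r/2$, such that each fixed $F^*\in\mathcal F$ satisfies, with probability $1-\delta$,*
$$\mathrm{gain}_{\mu'}(F^*)\ge\mathrm{gain}_\mu(F^*)-3\epsilon .$$

*Proof.* Let $\bar\mu=\mu/r$ and $\tau=\epsilon/r$. By Fact 2, $\mathcal F$ contains a $\tau$-cover $\mathcal F'$ under $\bar\mu$ with $\ln|\mathcal F'|=O(d\ln K)$. Give each member of $\mathcal F'$ weight 1, and run $n$ rounds.

In round $j$, let $p_j(x)$ be the fraction of the weight carried by sets containing $x$. Let $\theta$ be the largest of $1,\frac12,\frac14,\dots$ such that
$$\bar\mu(\theta/2<p_j\le\theta)\ge4/\sqrt K\quad\text{or}\quad\theta\le\tau,$$
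and put $R_j=\{p_j>\theta\}$. For $C_1$ large enough,
$$\bar\mu(R_j)\le4(10\log_2K+1)/\sqrt K\le1/2 .$$
Write $a_j(F)=\bar\mu((F\cap M)\setminus R_j)$ and $b_j(F)=\bar\mu(F\setminus R_j)$. Query a point drawn from $\bar\mu$, and say that $F$ scores a *hit* if the point lies in $(F\cap M)\setminus R_j$. Multiply the weight of each $F$ by $e^{-b_j(F)}$, and also by $\sqrt K$ if it scored a hit.

The expected multiplier of $F$ is at most $1-b_j(F)/2+\sqrt Ka_j(F)$. Since $p_j\le\theta$ outside $R_j$ and $\bar\mu(M)\le1/K$, the weighted average of $\sqrt Ka_j(F)$ is at most $\theta/\sqrt K$. If the first alternative for $\theta$ holds, the weighted average of $b_j(F)/2$ is at least $\theta/\sqrt K$. Otherwise $\theta\le\tau$. In either case the total weight grows in conditional expectation by a factor of at most $1+\tau$.

Let $F\in\mathcal F'$ be within $\tau$ of $F^*$, and let $N$ be its number of hits. By Markov's inequality and Fact 3, with probability $1-\delta$,
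$$N\ln\sqrt K-\sum_jb_j(F)\le\ln|\mathcal F'|+n\tau+\ell,\qquad N\ge\frac12\sum_ja_j(F)-\ell .$$
We may assume $\ln\sqrt K\ge4$. Then
$$\sum_j\big(2a_j(F)-b_j(F)\big)\le\frac{4\ln|\mathcal F'|}{\ln\sqrt K}+n\tau+5\ell=n\tau+O(d+\ell).$$
The large multiplier has cancelled the logarithm in the size of the cover. For a suitable $n=O((d+\ell)/\tau)$, the right side is at most $2n\tau$.

Let $\mu'$ be the average over $j$ of the restrictions of $\mu$ to $R_j$. Then $\mu'(\Omega)\le r/2$ and $\mathrm{gain}_{\mu-\mu'}(F)\le2\epsilon$. Replacing $F$ by $F^*$ changes this gain by at most $\epsilon$. □

**Lemma 6.** *Let $r=\mu(\Omega)$ and $\epsilon\le\beta$. With*
$$O\big((d+\ell)(\beta^2/\epsilon^2+r/\epsilon)\big)$$
*queries one can find, with probability $1-\delta$, a union of atoms whose gain is at least $\max_{F\in\mathcal F}\mathrm{gain}_\mu(F)-\epsilon$.*

*Proof.* It suffices to lose $O(\epsilon)$ in gain and to fail with probability $O(\delta)$. Fix a maximizer $F^*$.

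*Shrinking.* Start from $\mu_1=\mu$. For $j=1,2,\dots$, obtain $\mu_{j+1}$ from $\mu_j$ by Lemma 5 with parameters $\epsilon/j^2$ and $\delta/j^2$, as long as its hypothesis holds. The masses halve, so the total cost is $O((d+\ell)r/\epsilon)$, and $F^*$ loses at most $5\epsilon$ in gain.

Let $\nu=\mu_J$ be the last measure and $K=\max\{2,\nu(\Omega)/\beta\}$. Since the hypothesis now fails, $K^9=O(J^2\beta/\epsilon)$. Also, either $J=1$ or $2^J\le4r/\epsilon$. Therefore
$$K^9=O(\beta^2/\epsilon^2+J^4)=O(\beta^2/\epsilon^2+r/\epsilon).\tag{4}$$
For sampling, pad $\nu$ to total mass $K\beta$ with a dummy point that lies in none of our sets.

*Isolating.* Let $a=\beta/K^2$. The sets $A=F\setminus(F_1\cup\dots\cup F_k)$, with $F,F_i\in\mathcal F$ and $k\le4K^2$, have VC-dimension $O(dK^2\ln K)$. By Fact 1, $O((d+\ell)K^9)$ queries estimate all the values $\nu(A\cap M)$ to within $a/8$.

Start with $R=\emptyset$. While some $F$ has $\nu(F\setminus R)>a$ and the estimated fraction of mistakes in $F\setminus R$ is at least $3/8$, add $F$ to $R$. The true fraction in each added piece is at least $1/4$. So fewer than $4K^2$ sets are added, the estimates remain valid throughout, and $\nu(R)\le4\beta$. At termination, every $F$ with $\nu(F\setminus R)>a$ has $\mathrm{gain}_\nu(F\setminus R)\le0$.

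*Selecting.* By sampling inside $R$, find a set $A_1$ that maximizes $\mathrm{gain}_\nu$ to within $O(\epsilon)$ among the sets $F\cap R$. This takes $O((d+\ell)\beta^2/\epsilon^2)$ queries. Likewise find a near-maximizer $A_2$ among $\emptyset$ and the sets $F\setminus R$ of mass at most $a$. By Fact 1 with $p=K^{-3}$ and $\tau=\min\{1/2,\epsilon/a\}$, this takes
$$O\Big((d+\ell)\ln K\,\Big(K^3+\frac{\beta^2}{K\epsilon^2}\Big)\Big)$$
queries. By (4), all costs so far are within the budget. The set $A=A_1\cup A_2$ satisfies $\mathrm{gain}_\nu(A)\ge\mathrm{gain}_\mu(F^*)-O(\epsilon)$.

*Rounding.* For $v\in[0,1]$, let $A^v=\{x\in A:(d\nu/d\mu)(x)>v\}$, which is a union of atoms. Since $\mathrm{gain}_\nu(A)=\int_0^1\mathrm{gain}_\mu(A^v)\,dv$, some $A^v$ has $\mu$-gain at least $\mathrm{gain}_\nu(A)$. A set of $\mu$-mass above $2\beta$ has negative gain, so it is worse than $A^1=\emptyset$. The remaining sets $A^v$ are nested inside one set of mass at most $2\beta$. By Fact 1, $O(\ell\beta^2/\epsilon^2)$ queries find the best of them to within $O(\epsilon)$. □

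### 6.4 Lower bounds

Let $(\psi,\varphi)$ be regular. Call a finite sequence of triples $(\tau_i,G_i,\lambda_i)$, $1\le i\le I$, *admissible* if
$$\sum_i\tau_i\le1,\quad \tau_{i+1}\le\tau_i/2,\quad G_{i+1}\ge2G_i,\quad 0<\lambda_1\le\dots\le\lambda_I\le1/2,$$
$$0<G_i\le\tau_i\le\psi(\lambda_i),\qquad G_i\le\varphi(\lambda_i).$$
Put $N_i=\lceil\tau_i/G_i\rceil$, $m_i=\tau_i/16$ and $e_i=m_i/(2N_i)$, so that $G_i/64\le e_i\le G_i/32$. For an integer $J$, we build a finite domain from the following parts.

- Level $i\ge1$ has $dJ$ *clusters*, each of $2N_i$ points of mass $e_i/(dJ)$. It also has an *anchor* $a_i$ of mass $2\lambda_im_i$ and label 1.
- Level 0 is an anchor $a_0$ of mass $1/4$ and label 0.
- The remaining mass, at least $5/8$, lies on an anchor $a_\infty$ with label 0.

A *marking* gives label 1 to exactly one point of each cluster and label 0 to its other points.

**Lemma 7.** *For all large $J$, there are a metric and a similarity under which all markings have the same $\pi$ and give $(\psi,\varphi)$-mild distributions. If $G_i\le\lambda_i$ for all $i$, the domain can be taken to be a subset of the real line.*

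*Proof.* Fix $\zeta\in(0,1/2)$ with $\psi(\zeta)\ge1/2$. Call each cluster and each anchor a *site*. The similarity of two points will depend only on their sites, so $\pi$ will not depend on the marking. It will be 1 within a site, at most $\theta$ between distinct sites, and 0 between $a_\infty$ and other sites. Then $\pi(a_\infty)=0$, and for small $\theta$ every anchor has $|\pi-y|<\zeta$. We arrange that $\pi=\lambda_i$ on the clusters of level $i$, that is,
$$\sum_zD(z)\,s(x,z)\,(y(z)-\lambda_i)=0\tag{5}$$
for their points $x$. The cluster of $x$ itself contributes $O(1/J)$ to this sum.

*A general metric.* Give each cluster of level $i$ similarity $\theta v_i$ to $a_0$ and $\theta(1-v_i)$ to $a_i$. Give all other pairs of distinct sites similarity 0. For large $J$, the sum (5) is positive at $v_i=0$ and negative at $v_i=1$, so it vanishes in between. Put $\Delta=2-s$ on distinct points. These distances lie in $[1,2]$, so $\Delta$ is a metric, and $s=f(\Delta)$ for $f(r)=\min\{1,\max\{0,2-r\}\}$.

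*The line.* Give distinct sites of level $i$ similarity $v_i\in[\theta^{i+1},\theta^i]$. Give sites of levels $j<i$ similarity $\theta^{i+1}$. Let $F_{ij}$ be the sum of $D(z)(y(z)-\lambda_i)$ over level $j$. It does not depend on $J$, and
$$F_{ii}=e_i+\lambda_im_i(1-2\lambda_i)>0,\qquad\sum_{j\le i}F_{ij}\le\frac{G_i}{16}+\frac{\lambda_i}8-\frac{\lambda_i}4<0 .$$
The sum (5) equals
$$v_iF_{ii}+\theta^{i+1}\sum_{j<i}F_{ij}+\sum_{j>i}\theta^{j+1}F_{ij}+O(1/J),$$
and involves no $v_j$ other than $v_i$. For small $\theta$ and then large $J$, it is positive at $v_i=\theta^i$ and negative at $v_i=\theta^{i+1}$. So it has a root.

To realize these similarities, let $k=dJ+1$ and $R_i=(8k)^i$. Put $a_0$ at 0 and $a_\infty$ at $2R_{I+1}$. Put the $j$-th site of level $i$ inside $(3k+j)R_i+[0,1/2]$, for $1\le j\le k$. Distances between distinct sites of level $i$ lie in $[R_i-1,kR_i]$. Distances from level $i$ to lower levels lie in $[3kR_i,5kR_i]$. These intervals are disjoint and occur in increasing order. Let $f$ equal $v_i$ and $\theta^{i+1}$ on them respectively, 1 on $[0,1]$, and 0 from $R_{I+1}$ on. Linear interpolation gives a continuous non-increasing $f$.

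*Niceness.* For $0<\lambda<\zeta$ we have $\Pr[u\ge\lambda]\le3/8\le\psi(\lambda)$. For $\lambda\ge\zeta$, only clusters with $\lambda_i\ge\lambda$ count. If $i$ is the first such level, then
$$\Pr[u\ge\lambda]\le2m_i\le\psi(\lambda)/8.\tag{6}$$

*Conservativeness.* The event $|\pi-Y|>1-\lambda$ consists of the marked points with $\lambda_i<\lambda$ and the other points with $u>1-\lambda$. The first part has mass at most $G_i/16\le\varphi(\lambda)/16$, where $i$ is the last level involved. The second part is empty for $\lambda\le1/2$. For $1/2<\lambda\le1-\zeta$, it has mass at most $\psi(1-\lambda)/8\le\varphi(\lambda)/8$ by (6). For $\lambda>1-\zeta$, the whole event has mass at most $3/8\le\psi(1-\lambda)\le\varphi(\lambda)$. □

Thus only strong calls carry information about the marking. Divide the clusters into $d$ *groups*, each with $J$ clusters from every level. We will draw $\sigma$ uniformly from $\Sigma^d$, for a finite set $\Sigma$ with $|\Sigma|\ge2$. We then mark the clusters independently, using a law in group $j$ that depends only on $\sigma_j$. Under the *null* law all marks are uniform. For a randomized query procedure, let $Q_\sigma$ and $Q_0$ be the corresponding laws of its transcript, including its random bits.

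**Lemma 8.** *Suppose that, for every $q'$, every procedure with at most $q'$ queries has $\mathbb E_\sigma\mathrm{KL}(Q_0\|Q_\sigma)\le\gamma q'$. Let $\delta\le1/16$. If a procedure with at most $q$ queries outputs $\hat\sigma$ with fewer than $d/8$ wrong coordinates with probability $1-2\delta$, then $q=\Omega((d+\ell)/\gamma)$.*

*Proof.* Under the null law, with an independent $\sigma$, the procedure fails with probability at least $1/2$. Under the true law it fails with probability at most $2\delta$. By data processing,
$$\gamma q\ge\tfrac12\ln\tfrac1{2\delta}-\ln2\ge\ell/10 .$$

Next, let $q_j$ count the queries in group $j$, and put $q'=\lfloor1/(32\gamma)\rfloor$. Simulate the other groups internally, and abort the procedure just before $q_j$ exceeds $q'$. Pinsker's inequality gives
$$\Pr[\hat\sigma_j=\sigma_j,\ q_j\le q']\le\tfrac12+\sqrt{\gamma q'/2}\le\tfrac58 .$$
The expected number of correct coordinates is at least $(7/8)^2d\ge3d/4$. Hence $\sum_j\Pr[q_j>q']\ge d/8$, and $q\ge(q'+1)d/8\ge d/(256\gamma)$. □

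**Lemma 9.** *For regular $(\psi,\varphi)$ and $\delta\le1/16$,*
$$q_{\rm prop}=\Omega\Big(\frac{d+\ell}{\epsilon^2}V(2^{13}\epsilon)^2\Big),\qquad q_{\rm imp}=\Omega\Big(\frac{d+\ell}{\epsilon^2}W(2^{13}\epsilon)^2\Big).$$
*This holds even for deterministic labels and learners that know $D$, $s$ and $\pi$. If $V$ and $W$ are computed from $\min\{\varphi(\lambda),\lambda\}$, it holds for subsets of the line.*

*Proof.* We use three constructions. Each has an admissible sequence with all $G_i\ge2^{12}\epsilon$, so that $e_i\ge64\epsilon$. Each has a class $H=\{h_\sigma\}$ that is correct on the anchors. In group $j$, the hypothesis $h_\sigma$ labels by 1 one of $|\Sigma|$ disjoint sets, selected by $\sigma_j$. So $H$ has VC-dimension $d$. Three observations apply to all the constructions.

First, if $G(t)>0$, then $\lambda=\psi^{-1}(t)>0$, and $\psi(\lambda)\ge t$ by continuity. This gives the admissibility of the sequences below. When $G$ is computed from $\min\{\varphi(\lambda),\lambda\}$, they also satisfy $G_i\le\lambda_i$.

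Second, consider a successful learner with $q$ calls and output $\hat h$. For a fixed function $h$, let $\mathcal E_\sigma(h)$ be the mean of $\mathrm{Err}(h)-\mathrm{Err}(h_\sigma)$ over the marking. Given $\sigma$ and the transcript, all but $q$ clusters still have independent marks with their original laws. So $\mathrm{Err}(\hat h)-\mathrm{Err}(h_\sigma)$ differs from $\mathcal E_\sigma(\hat h)$ by $O(q/J)$ plus a centered term of variance $O(1/J)$. For large $J$, it follows that $\mathcal E_\sigma(\hat h)<2\epsilon$ with probability $1-2\delta$.

We will decode $\hat\sigma$ from $\hat h$ so that each wrong coordinate contributes at least $16\epsilon/d$ to $\mathcal E_\sigma(\hat h)$, and no group or anchor contributes negatively. Lemma 8 then applies.

Third, suppose that the mark of each cluster is uniform among $k$ cells. Then the expected number of marks found is at most $4/k$ times the expected number of cells opened. Indeed, while fewer than $k/2$ cells of a cluster are open, a query finds its mark with probability at most $2/k$. The number of clusters with at least $k/2$ open cells is at most $2/k$ times the number of cells opened.

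*(a) The proper bound.* We may assume $V(2^{13}\epsilon)>0$. Let $t_k=2^{-k}$ for $k\ge1$. Let $k_1$ be the first $k$ with $G(t_k)>2^{12}\epsilon$, and let $k_{i+1}$ be the first $k>k_i$ with $G(t_k)\ge2G(t_{k_i})$, while one exists. Take $\tau_i=t_{k_i}$, $G_i=G(\tau_i)$ and $\lambda_i=\psi^{-1}(\tau_i)$. On $(t_k,2t_k]$ we have $G(t)\le2G(t_k)$ and $G(t)/t\le G(t_k)/t_k$. Summing geometric series gives
$$V(2^{13}\epsilon)\le\sum_{k\ge k_1}\sqrt{t_kG(t_k)}\le5\sum_i\sqrt{\tau_iG_i}\le320\sum_ie_i\sqrt{N_i}.$$
Put $\rho=32\epsilon/\sum_ie_i\sqrt{N_i}$ and $\rho_i=\rho\sqrt{N_i}$. Then $\rho_i\le32\epsilon/e_i\le1/2$.

Arrange each cluster of level $i$ into $N_i$ pairs, each with a left and a right point, and let $\Sigma=\{\text{left},\text{right}\}$. In group $j$, the mark lies in a uniform pair, and is on side $\sigma_j$ with probability $(1+\rho_i)/2$. The hypothesis $h_\sigma$ labels side $\sigma_j$ by 1. A proper output is some $h_{\hat\sigma}$, and each wrong coordinate contributes $2\sum_ie_i\rho_i/d=64\epsilon/d$.

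Let a query reveal both labels of its pair, which can only increase the divergence. The marked pair has the same law under $Q_0$ and $Q_\sigma$. So divergence accrues only when a mark is found, and a mark of level $i$ adds $-\frac12\ln(1-\rho_i^2)\le\rho^2N_i$. By the chain rule and the third observation, we may take $\gamma=4\rho^2$. Lemma 8 gives $q=\Omega((d+\ell)/\rho^2)$, as required.

For the improper bound, fix $t$ with $G(t)>2^{13}\epsilon$. Let $\hat\sigma_j$ be the symbol whose pattern $\hat h$ matches on the most clusters of group $j$. If $\hat\sigma_j\ne\sigma_j$, then $\hat h$ differs from $h_\sigma$ on at least half of these clusters.

*(b) The term $G(t)^2$.* Use construction (a) with the single triple $(G(t),G(t),\psi^{-1}(t))$, so that $N_1=1$. Each label in a cluster now agrees with $h_\sigma$ with probability $(1+\rho)/2$. A wrong coordinate therefore contributes at least $\rho e_1/(2d)=16\epsilon/d$. Lemma 8 gives $q=\Omega((d+\ell)G(t)^2/\epsilon^2)$.

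*(c) The term $\epsilon t$.* Use the single triple $(t,2^{12}\epsilon,\psi^{-1}(t))$, and let $\Sigma$ index the $k=2N_1$ positions in a cluster. In group $j$, put the mark at position $\sigma_j$ with probability $3/4$, and otherwise at a uniform position. The hypothesis $h_\sigma$ labels position $\sigma_j$ by 1. Each label agrees with $h_\sigma$ with probability at least $3/4$, so a wrong coordinate contributes at least $e_1/(4d)\ge16\epsilon/d$.

The ratio $dQ_\sigma/dQ_0$ is a product over clusters, and each factor is at least $1/4$. A factor is at least 1 if the mark of that cluster was not found and its position $\sigma_j$ was not queried. Averaging over $\sigma$ and using the third observation,
$$\mathbb E_\sigma\mathrm{KL}(Q_0\|Q_\sigma)\le(\ln4)\,(4q'/k+q'/k).$$
Lemma 8 gives $q=\Omega((d+\ell)k)=\Omega((d+\ell)t/\epsilon)$. Combining (b) and (c) and taking the supremum over $t$ completes the proof. □

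### 6.5 The optimal number of strong labels

**Theorem 3.** *There are universal constants $c,C>0$ such that, for every regular pair $(\psi,\varphi)$, every $d\ge1$, every $\epsilon\in(0,1)$ and every $\delta\le1/16$,*
$$c\,\frac{d+\ell}{\epsilon^2}\,V(2^{13}\epsilon)^2\ \le\ q_{\rm prop}\ \le\ C\,\frac{d+\ell}{\epsilon^2}\,V(\epsilon/1600)^2,$$
$$c\,\frac{d+\ell}{\epsilon^2}\,W(2^{13}\epsilon)^2\ \le\ q_{\rm imp}\ \le\ C\,\frac{d+\ell}{\epsilon^2}\,W(\epsilon/1600)^2.$$
*For domains in $\mathbb R^n$ the same holds with $V$ and $W$ computed from $\min\{\varphi(\lambda),\lambda\}$, and with $C$ and $1600$ replaced by constants depending only on $n$.*

*Proof.* Lemma 9 gives the lower bounds. For the upper bounds it suffices to bound the number of calls on the success event, since a learner can stop when it reaches its budget.

*Parameters.* Let $\epsilon_1=\epsilon/1600$. By uniform continuity, choose $\xi>0$ with $\varphi(\lambda+3\xi)\le\varphi(\lambda)+\epsilon_1$ on $[0,1/2]$. Then $G_\xi\le G+\epsilon_1$, so $V_\xi(2\epsilon_1)\le\sqrt2\,V(\epsilon_1)$. Put
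$$t^*=\sup\{t:g(t)>2\epsilon_1\},\qquad t'=\min\{1,\max\{2t^*,4\epsilon_1\}\},\qquad\eta=\psi^{-1}(t')+2\xi .$$
Either $t'>t^*$, or $t'=1$ and $g(t')=0$. So $g(t')\le2\epsilon_1$, which gives $\varphi(\eta+\xi)\le3\epsilon_1\le\epsilon/4$. Also $\kappa\le t'$.

If $t^*\le2\epsilon_1$, then $\kappa\le\epsilon/400$, and Theorem 2 makes no calls. Otherwise $\kappa\le2t^*$, and $G>\epsilon_1$ on $(t^*/2,t^*)$. Therefore
$$V(\epsilon_1)^2\ge\epsilon_1t^*/4,\qquad W(\epsilon_1)^2\ge\epsilon_1t^*.\tag{7}$$

*Proper learning.* By (7), the term $\kappa\ell/\epsilon$ in Theorem 2 is $O(\ell V(\epsilon_1)^2/\epsilon^2)$. This gives the bound on $q_{\rm prop}$.

*Improper learning.* Let $\beta_0=\sup G$, so that $\epsilon_1<\beta_0\le W(\epsilon_1)$. Run Step 1, and let $\mathcal U=\{x:\hat u(x)\ge\eta\}$. By Lemma 1, $D(\mathcal U)\le\kappa+\alpha/4$, and the mistakes of $\hat y$ outside $\mathcal U$ have mass at most $\epsilon/4+\alpha/4$. For $t=\min\{1,2\beta_0\}$ we have $g(t)\le\beta_0$. Splitting at $\hat u=\psi^{-1}(t)+\xi$ and using (2) and (3) gives
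$$\mathrm{Err}_P(\hat y)\le t+g_\xi(t)+\alpha/4\le3\beta_0+\epsilon/2 .$$

Draw a large unlabeled sample and keep one hypothesis for each labeling that $H$ induces on it. By Fact 1 applied to symmetric differences, this is a finite $\alpha$-cover $H'$ of $H$ with probability $1-\delta/8$. Let $\mathcal F$ consist of the sets $\{h\ne\hat y\}\cap\mathcal U$ for $h\in H'$. Flipping $\hat y$ on the best of them gives error at most $\mathrm{opt}_H(P)+\epsilon/4+2\alpha$.

Now draw a fresh sample so large that, with probability $1-\delta/8$, it estimates to within $\alpha$ the mass and the mistake mass of every set in the finite algebra generated by $\mathcal F$ and $\mathcal U$. Let $\mu$ be its empirical measure restricted to $\mathcal U$. Apply Lemma 6 with accuracy $\epsilon/2$, failure probability $\delta/2$, and
$$\beta=3\beta_0+\epsilon=O(\beta_0),\qquad r\le\kappa+2\alpha=O(t^*).$$
The output is a union of atoms, so it extends to a subset of $\mathcal U$ in the algebra. Flip $\hat y$ on that set. Gains are estimated to within $3\alpha$, so the excess error is at most $\epsilon/4+2\alpha+\epsilon/2+6\alpha\le\epsilon$. By (7), the number of calls is $O((d+\ell)W(\epsilon_1)^2/\epsilon^2)$.

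*Euclidean domains.* By Theorem 1, we may apply the upper bounds to $\min\{\varphi(\lambda),2b_n\lambda\}$. This is at most $2b_n\min\{\varphi(\lambda),\lambda\}$, so only the constants change. □

**Discussion.** Consider $\mathbb R^n$ with no conservativeness assumption, and let $\psi(\lambda)=\min\{1,(\omega/\lambda)^a\}$, with $n$ and $a>0$ fixed and $\omega$ small. By Theorem 1 we may use the regular pair with $\varphi(\lambda)=\min\{1,2b_n\lambda\}$, and the Euclidean case of Theorem 3 has $G(t)=\min\{t,\omega t^{-1/a}\}$ for $t<1$. When $\epsilon$ is at most a small constant times $\omega$, the number of strong labels, as a fraction of $(d+\ell)/\epsilon^2$, has the following order.

| | Bound of [1] | Optimal, proper | Optimal, improper |
|---|---|---|---|
| $a<1$ | $1$ | $\omega^{2a/(1+a)}$ | $\omega^{2a/(1+a)}$ |
| $a=1$ | $1$ | $\omega\ln^2(1/\omega)$ | $\omega$ |
| $a>1$ | $1$ | $\omega$ | $\omega^{2a/(1+a)}+\epsilon$ |

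Even when supplied with Theorem 1, the theorem of [1] must take $\eta<\omega$, so it saves nothing here. The optimal saving persists as $\epsilon\to0$. For $a>1$ and $\omega$ of order $\epsilon$, the number of strong labels falls from order $(d+\ell)/\epsilon^2$ to order $(d+\ell)/\epsilon$.

## 7 Concluding remarks

Theorem 3 identifies what niceness and local conservativeness alone can guarantee. Its lower bounds choose both the hypothesis class and the similarity, so a particular class, or a particular similarity such as the Gaussian, may allow fewer calls. As in [1], the weak sample grows with the covering number of the domain. Our improper learner also needs a very large unlabeled sample and is not computationally efficient. It would be interesting to reach its label bound by a reduction to a passive learner, as we did in the proper case.
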